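\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\intr}[2]{\overline{#1,#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vp}{\varepsilon}

\begin{document}

\title[Maximal inequalities for v-martingales]{Maximal inequalities and the strong law of large numbers for v-martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60G48; 60F15; 60B11}
\keywords{v-martingales; maximal inequalities; von~Bahr--Esseen-type inequalities; best constants; strong law of large numbers; random vectors in Hilbert spaces}

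\begin{abstract}
A sequence $(S_j)$ of random vectors with differences $X_j$ is a v-martingale if $\E(X_j|S_{j-1})=0$ for $j\ge2$. In separable Hilbert spaces, this condition is known to suffice for an exact von~Bahr--Esseen-type bound on $\E\|S_n\|^p$, $p\in(1,2]$, with a constant factor $C_p$. We find what the same condition implies for $\max_{j\le n}\|S_j\|$. With $q:=p/(p-1)$, we obtain: (i) for each $p>1$ and each $n$, the best constant in the Doob-type inequality, which is asymptotic to $\frac12\sqrt{qn}$; (ii) for $p\in(1,2)$, the asymptotics $\frac12((p-1)C_pn)^{1/q}$ of the best constant in the maximal von~Bahr--Esseen-type inequality; (iii) for $p\in(1,2]$ and arbitrary positive bounds on the moments $\E\|X_j\|^p$, the largest possible tail of the maximum up to an absolute constant factor, and a necessary and sufficient condition for these bounds to imply the strong law of large numbers. For instance, boundedness of $\E\|X_j\|^2$ guarantees that $S_n/n^\gamma\to0$ almost surely if and only if $\gamma>3/4$.
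\end{abstract}

\maketitle

\section{Introduction}\label{intro}

This note is about the running maximum of the sequences for which the von~Bahr--Esseen inequality was proved.

Throughout, $H$ is a nonzero real separable Hilbert space, $p\in(1,\infty)$, and $q:=p/(p-1)$. We write $\intr mn$ for $\{m,\dots,n\}$, $\ii\cdot$ for the indicator, and $\|Y\|_p$ for the $L^p$ norm of a real-valued random variable (r.v.)\ $Y$. For a finite or infinite sequence $(S_j)_{j\ge1}$ of random vectors, put
\begin{equation*}
S_0:=0,\qquad X_j:=S_j-S_{j-1},\qquad S_n^*:=\max_{j\in\intr1n}\|S_j\|.
\end{equation*}
Following Pinelis \cite{P15,P22}, we call $(S_j)$ a \emph{v-martingale} if $\E\|X_j\|<\infty$ and $\E(X_j|S_{j-1})=0$ for $j\ge2$. Thus, one conditions on the current position only. For $p\in(1,2]$, every v-martingale in $H$ satisfies
\begin{equation}\label{eq:vBE}
\E\|S_n\|^p\le\E\|X_1\|^p+C_p\sum_{j=2}^n\E\|X_j\|^p,
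\end{equation}
where
\begin{equation}\label{eq:Cp}
C_p:=\max_{x\in(0,1)}\big((1-x)^p-x^p+px^{p-1}\big)\in[1,2).
\end{equation}
For $H=\R$, this is due to von~Bahr and Esseen \cite{vBE} with the factor $2$, and to Pinelis \cite{P15} with the optimal factor $C_p$. The extension to $H$ is \cite[Theorem~3.1]{P22}. The factor $C_p$ is optimal even for independent $X_j$'s, so that \eqref{eq:vBE} does not distinguish v-martingales from martingales.

\emph{What becomes of \eqref{eq:vBE} if $\|S_n\|$ is replaced by $S_n^*$, and which strong laws of large numbers do v-martingales obey?} We are not aware of an earlier treatment of this question. The usual tools do not apply. A stopped v-martingale need not be a v-martingale, which rules out Doob's argument. Nor need $(S_j-S_i)_{j>i}$ be one, so that \eqref{eq:vBE} gives no bounds on blocks to be used in chaining.

There remains the trivial bound by the upward variation,
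\begin{equation}\label{eq:var}
(S_n^*)^p\le\|S_1\|^p+\sum_{j=2}^n\big(\|S_j\|^p-\|S_{j-1}\|^p\big)_+,
\end{equation}
which is an equality when $\|S_j\|$ first rises and then falls. We will see that \eqref{eq:var} leads to the best constants (Theorems~\ref{th:doob} and~\ref{th:max}). The reason is that rising and falling paths passing through the same point can balance each other's drift. The same mechanism determines the tails of $S_n^*$ and the strong law (Theorems~\ref{th:tail} and~\ref{th:slln}).

In our examples the drifts cancel only approximately. The following lemma removes the remaining drift by means of a rare jump, after which the path stays constant.

\begin{lemma}\label{lem:comp}
Let $R_1,\dots,R_n$ be real-valued r.v.'s in $L^p$. For $j\in\intr2n$, take any $h_j\in(0,1)$ and put
\begin{equation*}
Y_j:=R_j-R_{j-1},\qquad \delta_j:=\E(Y_j|R_{j-1}),\qquad h:=h_2+\dots+h_n.
\end{equation*}
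Then, on an extension of the probability space, there is a real-valued v-martingale $(S_j)_{j=1}^n$ with $S_1=R_1$ which coincides with $(R_j)_{j=1}^n$ on an event independent of $(R_j)_{j=1}^n$ of probability at least $1-h$, and for which
\begin{align}
\E|X_j|^p&\le\E|Y_j|^p+h_j^{1-p}\E|\delta_j|^p,\label{eq:comp1}\\
\|X_j-Y_j\|_p&\le h^{1/p}\|Y_j\|_p+h_j^{-1/q}\|\delta_j\|_p\label{eq:comp2}
\end{align}
for all $j\in\intr2n$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a r.v.\ in $\intr2{n+1}$, independent of $(R_j)$, with $\P(\zeta=j|\zeta\ge j)=h_j$ for $j\in\intr2n$. Let $X_1:=R_1$ and, for $j\in\intr2n$,
\begin{equation*}
X_j:=Y_j\ii{\zeta>j}-\frac{1-h_j}{h_j}\,\delta_j\ii{\zeta=j}.
\end{equation*}
Then $S_j=R_j$ on $\{\zeta>j\}$. Hence, for any bounded Borel function $f$,
\begin{equation*}
\E X_jf(S_{j-1})=\P(\zeta>j)\E(Y_j-\delta_j)f(R_{j-1})=0.
\end{equation*}
The other claims follow from $\P(\zeta=j)\le h_j$ and $\P(\zeta\le n)\le h$.
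\end{proof}

We will also use the fact that $\E(X_j|S_{j-1})=0$ as soon as $\E(X_j|\mathcal G)=0$ for some $\sigma$-algebra $\mathcal G\supseteq\sigma(S_{j-1})$. In particular, a finite mixture of v-martingales is a v-martingale, and so is the product of a v-martingale and an independent bounded r.v.

\section{An exact Doob-type inequality for v-martingales}\label{doob}

For martingales, Doob's inequality states that $\E(S_n^*)^p\le q^p\E\|S_n\|^p$. The best constant for real-valued martingales of a given length was found by Cox \cite{cox}. Between martingales and v-martingales lie the weak martingales \cite{nelson,berman}, defined by the condition $\E(S_j|S_i)=S_i$ for all $i<j$. In $L^2$ their differences are orthogonal, so that for $p=2$ the Rademacher--Menshov inequality gives Doob's inequality with a factor $O(\ln^2n)$. For v-martingales the growth in $n$ is much faster, and the best factor can be found exactly.

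For real $D>1$, let
\begin{equation}\label{eq:cud}
c:=\Big(\int_{D-1}^D\frac{dt}{t^q}\Big)^{-1/q},\qquad
d:=\Big(\frac cD\Big)^{q-1},\qquad u:=\Big(\frac c{D-1}\Big)^{q-1},
\end{equation}
and
\begin{equation*}
\Phi(D):=pc-(p-1)cd.
\end{equation*}
Since $D-1<c<D$, we have $0<d<1<u$. Since $(p-1)(q-1)=1$,
\begin{equation}\label{eq:rel}
Dd^{p-1}=c=(D-1)u^{p-1},\qquad (p-1)c(u-d)=1.
\end{equation}
By \eqref{eq:rel}, the line $y\mapsto\Phi(D)+pc(y-1)$ is tangent to the convex function $Dy^p$ at $y=d$ and to the convex function $(D-1)y^p+1$ at $y=u$. The minimum of these two functions is $Dy^p-(y^p-1)_+$. Therefore
\begin{equation}\label{eq:tangent}
\Phi(D)+pc(y-1)\le Dy^p-(y^p-1)_+\quad\text{for }y\ge0,
\end{equation}
with equality exactly for $y\in\{d,u\}$. Taking $y=1$, we get $\Phi(D)<D$. Moreover,
\begin{equation}\label{eq:Phi}
\Phi(D)=\min_\xi\E\big(D\xi^p-(\xi^p-1)_+\big),
\end{equation}
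where the minimum is over bounded r.v.'s $\xi\ge0$ with $\E\xi=1$, and it is attained at the $\xi$ with values in $\{d,u\}$. Because $\E\xi^p\ge1$, it follows that $\Phi$ is concave and $\Phi(D)-D$ is nondecreasing. Also, $\Phi(1+)=0$, since $c\to0$ as $D\downarrow1$. So $\Phi$ is a continuous increasing bijection of $(1,\infty)$ onto $(0,\infty)$, and the conditions
\begin{equation}\label{eq:D}
D_{p,1}:=1,\qquad \Phi(D_{p,n})=D_{p,n-1}\quad\text{for }n\ge2
\end{equation}
define an increasing sequence.

\begin{theorem}\label{th:doob}
For any real $p>1$, any natural $n$, and any v-martingale $(S_j)_{j=1}^n$ in a separable Banach space,
\begin{equation}\label{eq:doob}
\E(S_n^*)^p\le D_{p,n}\E\|S_n\|^p.
\end{equation}
The factor $D_{p,n}$ is the best possible one, already for real-valued v-martingales. For each fixed $p$,
\begin{equation*}
D_{p,n}\sim\tfrac12\sqrt{qn}\quad\text{as }n\to\infty.
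\end{equation*}
\end{theorem}

For $p=2$ we have $\Phi(D)=2\sqrt{D(D-1)}-D+1$, and \eqref{eq:D} becomes
\begin{equation*}
D_{2,n+1}=\tfrac13\Big(D_{2,n}+1+2\sqrt{D_{2,n}^2-D_{2,n}+1}\,\Big).
\end{equation*}
Thus $D_{2,2}=4/3$ and $D_{2,3}=(7+2\sqrt{13})/9$.

The lower bounds in this section and the next one rest on the following lemma. It says that certain product martingales can be imitated by v-martingales for which \eqref{eq:var} is nearly an equality.

\begin{lemma}\label{lem:uni}
For $j\in\intr2n$, let $\xi_j$ be a r.v.\ with mean $1$ taking values $u_j>1$ and $d_j\in(0,1)$ with probabilities $\lambda_j$ and $1-\lambda_j$. Suppose that
\begin{equation}\label{eq:cond}
\lambda_j\le\tfrac12\quad\text{and}\quad\lambda_ju_j^p\ge(1-\lambda_j)d_j^p.
\end{equation}
Put $v_1:=1$ and $v_j:=v_{j-1}\E\xi_j^p$. Then there is a sequence of real-valued v-martingales $(Z_j)_{j=1}^n$ along which $\E|Z_j|^p\to v_j$ for $j\in\intr1n$, $\E|Z_j-Z_{j-1}|^p\to v_{j-1}\E|\xi_j-1|^p$ for $j\in\intr2n$, and
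\begin{equation*}
\E(Z_n^*)^p\to1+\sum_{j=2}^nv_{j-1}\E(\xi_j^p-1)_+.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\tau_j:=\lambda_jv_{j-1}/(u_2\cdots u_{j-1})^p$ for $j\in\intr2n$. Then $\tau_2=\lambda_2<1$ and, by \eqref{eq:cond},
\begin{equation*}
\frac{\tau_{j+1}}{\tau_j}=\lambda_{j+1}\,\frac{\E\xi_j^p}{\lambda_ju_j^p}\le1.
\end{equation*}
So there is a r.v.\ $T$ in $\intr1n$ with $\P(T\ge j)=\tau_j$ for $j\in\intr2n$. Let $\eta_j:=u_j$ if $j\le T$ and $\eta_j:=d_j$ otherwise, and let $\rho_1:=1$, $\rho_j:=\rho_{j-1}\eta_j$. We claim that
\begin{equation}\label{eq:tilt}
\E\rho_{j-1}^pf(\eta_j)=v_{j-1}\E f(\xi_j)
\end{equation}
for all functions $f$ and all $j\in\intr2n$. Indeed, $\E\rho_{j-1}^p\ii{\eta_j=u_j}=\lambda_jv_{j-1}$ by the definition of $\tau_j$. So \eqref{eq:tilt} holds if $\E\rho_{j-1}^p=v_{j-1}$, and then it yields $\E\rho_j^p=v_j$. The claim follows by induction.

Next, take any $L>1$. Let $Q$ be a r.v.\ independent of $T$ that has the density $L^{-1}y^{-p-1}$ on $[1,e^L]$ and equals $0$ with the remaining probability. Then $\E Q^p=1$. Put $R_j:=Q\rho_j$. Each path of $(R_j)$ is nondecreasing up to time $T$ and nonincreasing afterwards, so that \eqref{eq:var} is an equality for $(R_j)$. Hence, by \eqref{eq:tilt}, the moments $\E R_j^p$, $\E|R_j-R_{j-1}|^p$ and $\E(R_n^*)^p$ are equal, for every $L$, to the limits stated in the lemma.

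It remains to bound the drift $\delta_j=R_{j-1}\E(\eta_j-1|R_{j-1})$. Fix a constant $K$ such that $1/K\le\rho_i\le K$ for all $i$. For $s\in[K,e^L/K]$, the conditional density of $R_{j-1}$ given $T$ equals $L^{-1}s^{-p-1}\rho_{j-1}^p$. So, for such $s$,
\begin{equation*}
\E(\eta_j|R_{j-1}=s)=\frac{\E\rho_{j-1}^p\eta_j}{\E\rho_{j-1}^p}=\E\xi_j=1.
\end{equation*}
Thus, $\delta_j=0$ unless $Q\in[1,K^2]\cup[e^L/K^2,e^L]$, and in any case $|\delta_j|\le K^3Q$. Therefore $\E|\delta_j|^p\le4K^{3p}(\ln K)/L$.

Let $(Z_j)$ be the v-martingale given by Lemma~\ref{lem:comp} with $h_j=L^{-1/p}$. By \eqref{eq:comp2}, $\|Z_j-R_j\|_p\to0$ for each $j$ as $L\to\infty$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:doob}]
We may assume that $\E\|S_n\|^p<\infty$. Then, going backwards in $j$, we have $S_{j-1}=\E(S_j|S_{j-1})$ and $\E\|S_{j-1}\|^p<\infty$ for $j\in\intr2n$. By homogeneity, \eqref{eq:tangent} gives
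\begin{equation*}
(y^p-x^p)_+\le Dy^p-\Phi(D)x^p-pc\,x^{p-1}(y-x)
\end{equation*}
for all $x,y\ge0$. Take here $D=D_{p,j}$, $x=\|S_{j-1}\|$, $y=\|S_j\|$, with $j\in\intr2n$. By the conditional Jensen inequality, $\E x^{p-1}(y-x)\ge0$. Hence
\begin{equation*}
\E\big(\|S_j\|^p-\|S_{j-1}\|^p\big)_+\le D_{p,j}\E\|S_j\|^p-D_{p,j-1}\E\|S_{j-1}\|^p.
\end{equation*}
Summing in $j$ and using \eqref{eq:var}, we get \eqref{eq:doob}.

To prove the optimality, let us check \eqref{eq:cond} for $u,d$ as in \eqref{eq:cud} and $\lambda=(1-d)/(u-d)$. By \eqref{eq:rel},
\begin{equation*}
d^{1-p}-u^{1-p}=1/c=(p-1)(u-d).
\end{equation*}
That is, the mean value of the convex function $y^{-p}$ over $[d,u]$ is $1$. By the Hermite--Hadamard inequalities,
\begin{equation*}
\Big(\frac{d+u}2\Big)^{-p}\le1\le\frac{d^{-p}+u^{-p}}2=:g.
\end{equation*}
The first inequality says that $d+u\ge2$, that is, $\lambda\le1/2$. By Jensen's inequality and the second one, $\frac12(d^{1-p}+u^{1-p})\le g^{1/q}\le g$. This can be rewritten as $(1-d)u^p\ge(u-1)d^p$, which is the second condition in \eqref{eq:cond}.

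So Lemma~\ref{lem:uni} applies to the minimizers $\xi_j$ in \eqref{eq:Phi} for $D=D_{p,j}$. For them,
\begin{equation*}
v_{j-1}\E(\xi_j^p-1)_+=D_{p,j}v_j-D_{p,j-1}v_{j-1},
\end{equation*}
whence $\E(Z_n^*)^p\to D_{p,n}v_n$, while $\E|Z_n|^p\to v_n$.

Finally, $D_{p,n}\to\infty$, because $\Phi$ has no fixed point. We have $\Phi(D)=D\varphi(c/D)$, where
\begin{equation*}
\varphi(z):=pz-(p-1)z^q=1-\big(\tfrac q2+o(1)\big)(1-z)^2\quad\text{as }z\to1,
\end{equation*}
and $c/D=1-\frac1{2D}+O(D^{-2})$ as $D\to\infty$. So $D-\Phi(D)\sim\frac q{8D}$. Hence $D_{p,n}^2-D_{p,n-1}^2\to q/4$, and $D_{p,n}^2\sim qn/4$.
\end{proof}

\section{An asymptotically exact maximal von~Bahr--Esseen-type inequality in Hilbert spaces}\label{max}

From now on, $p\in(1,2]$. Let $M_{p,n}$ be the smallest constant such that
\begin{equation}\label{eq:max}
\E(S_n^*)^p\le M_{p,n}\sum_{j=1}^n\E\|X_j\|^p
\end{equation}
for all v-martingales $(S_j)_{j=1}^n$ in $H$. Inequalities \eqref{eq:vBE} and \eqref{eq:doob} give $M_{p,n}=O(\sqrt n)$. Although each of them is exact, for $p<2$ their combination does not give the right order.

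\begin{theorem}\label{th:max}
The constant $M_{p,n}$ does not depend on $H$. One has $M_{2,n}=D_{2,n}\sim\sqrt{n/2}$ and, for each fixed $p\in(1,2)$,
\begin{equation}\label{eq:M}
M_{p,n}\sim\tfrac12\big((p-1)C_p\,n\big)^{1/q}\quad\text{as }n\to\infty.
\end{equation}
\end{theorem}

Before the proof, let us record a bound that will be used again in Section~\ref{ext}. By convexity,
\begin{equation*}
\Delta(w,x):=\|w+x\|^p-\|w\|^p-p\|w\|^{p-2}\langle w,x\rangle\ge0
\end{equation*}
for $w,x\in H$, the last term being $0$ for $w=0$. For a v-martingale with finite $p$th moments, the r.v.'s $\Gamma_j:=p\|S_{j-1}\|^{p-2}\langle S_{j-1},X_j\rangle$ have mean $0$. So $\E(\Gamma_j)_+=\frac12\E|\Gamma_j|$ and
\begin{equation}\label{eq:sumDelta}
\E\|S_k\|^p=\sum_{j=1}^k\E\Delta(S_{j-1},X_j).
\end{equation}
Since $(\|S_j\|^p-\|S_{j-1}\|^p)_+\le\Delta(S_{j-1},X_j)+(\Gamma_j)_+$, inequality \eqref{eq:var} yields
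\begin{equation}\label{eq:basic}
\E(S_n^*)^p\le\E\|S_n\|^p+\frac p2\sum_{j=2}^n\E\|S_{j-1}\|^{p-1}\|X_j\|.
\end{equation}
This is a discrete relative of the Sobolev--Gallagher bound $\sup f^2\le f(0)^2+2\int|ff'|$.

\begin{proof}[Proof of Theorem~\ref{th:max}]
We use the spherical averaging of \cite{P22}. If $\dim H<\infty$, then $\|x\|^p=\int|\langle t,x\rangle|^p\mu(dt)$ for a suitable multiple $\mu$ of the uniform distribution on the unit sphere. Hence $(S_n^*)^p\le\int\max_j|\langle t,S_j\rangle|^p\mu(dt)$. Each $(\langle t,S_j\rangle)$ is a v-martingale, and so \eqref{eq:max} passes from $\R$ to $H$ with the same constant. The infinite-dimensional case follows by finite-rank orthogonal projections and monotone convergence. Conversely, $H$ contains a copy of $\R$.

For $p=2$, the sum in \eqref{eq:max} equals $\E\|S_n\|^2$, so that $M_{2,n}=D_{2,n}$. Let now $p\in(1,2)$ and $H=\R$.

For real $w,x$ and $\lambda\in(0,1)$, let $V$ be the zero-mean r.v.\ equal to $x$ with probability $\lambda$ and to $-\lambda x/(1-\lambda)$ otherwise. As $\lambda\downarrow0$,
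\begin{equation}\label{eq:V}
\lambda^{-1}\big(\E|w+V|^p-|w|^p\big)\to\Delta(w,x),\qquad\lambda^{-1}\E|V|^p\to|x|^p.
\end{equation}
So, by \eqref{eq:vBE} with $n=2$, we have $\Delta(w,x)\le C_p|x|^p$. By \eqref{eq:Cp} and homogeneity, equality holds here for $w=1$ and some $x<-1$.

\emph{The upper bound.} Fix $\vp\in(0,1/2)$. If $0<|x|\le\vp|w|$, then Taylor's formula gives
\begin{equation*}
\Delta(w,x)\le(|w|/2)^{p-2}x^2\le2\vp^{2-p}|x|^p.
\end{equation*}
Take a v-martingale with $\sum_{j=1}^n\E|X_j|^p=1$, and let
\begin{equation*}
\alpha:=\sum_{j=1}^n\E|X_j|^p\ii{|X_j|\le\vp|S_{j-1}|}.
\end{equation*}
By \eqref{eq:sumDelta}, $\E|S_k|^p\le C_p(1-\alpha)+2\vp^{2-p}$ for all $k\in\intr1n$. In \eqref{eq:basic}, bound $|S_{j-1}|^{p-1}|X_j|$ by $\vp^{1-p}|X_j|^p$ where $|X_j|>\vp|S_{j-1}|$, and apply H\"older's inequality to the rest of the sum. We get
\begin{equation*}
\E(S_n^*)^p\le2+\vp^{1-p}+\frac p2\,n^{1/q}\alpha^{1/p}\big(C_p(1-\alpha)+2\vp^{2-p}\big)^{1/q}.
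\end{equation*}
Maximize in $\alpha\in[0,1]$, divide by $n^{1/q}$, and let first $n\to\infty$ and then $\vp\downarrow0$. Since the maximum of $\alpha^{1/p}(1-\alpha)^{1/q}$ is $p^{-1/p}q^{-1/q}$, this gives
\begin{equation*}
\limsup_{n\to\infty}n^{-1/q}M_{p,n}\le\frac p2\,p^{-1/p}q^{-1/q}C_p^{1/q}=\tfrac12\big((p-1)C_p\big)^{1/q}.
\end{equation*}

\emph{The lower bound.} Fix $C\in(0,C_p)$. By \eqref{eq:V} and the equality case noted above, there is a bounded zero-mean r.v.\ $V$ such that $m:=\E|1+V|^p>1+C\E|V|^p$. Let $N_0:=0$, $N_1:=1$ and $N_j:=N_{j-1}(1+V_j)$ for $j\ge2$, where the $V_j$'s are independent copies of $V$. Then $\E|N_k|^p=m^{k-1}$ and
\begin{equation*}
\sum_{j=1}^k\E|N_j-N_{j-1}|^p=1+\frac{m^{k-1}-1}{m-1}\E|V|^p\le\frac{m^{k-1}}C
\end{equation*}
if $k$ is large enough. Fix such a $k$.

Let $z:=\frac1{(p-1)C}$ and $\theta:=(z/n)^{1/p}$, where $n>\max(k,z)$. Take $(Z_j)_{j=1}^{n-k+1}$, independent of $(N_j)$, from Lemma~\ref{lem:uni} with $u_j=1+\theta$, $d_j=1-\theta$ and $\lambda_j=1/2$. Define
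\begin{equation*}
S_j:=N_jZ_1\ \text{ for }j\le k,\qquad S_j:=N_kZ_{j-k+1}\ \text{ for }j>k.
\end{equation*}
Conditioning on $(N_{j-1},Z_1)$ for $j\le k$ and on $(N_k,Z_{j-k})$ for $j>k$, we see that $(S_j)$ is a v-martingale. Substitute it into \eqref{eq:max} and pass to the limit in Lemma~\ref{lem:uni}. Since $\E(\xi_j^p-1)_+\ge p\theta/2$, we obtain
\begin{equation*}
M_{p,n}\ge\frac{p\theta s/2}{1/C+\theta^ps},\qquad\text{where }s:=v_1+\dots+v_{n-k}.
\end{equation*}
Here $\E\xi_j^p=1+O(\theta^2)$, and $n\theta^2\to0$ because $p<2$. So $s\sim n$. As $1/C+z=pz$, the lower bound is asymptotic to $\frac12(n/z)^{1/q}=\frac12((p-1)Cn)^{1/q}$. It remains to let $C\uparrow C_p$.
\end{proof}

As $p\uparrow2$, the coefficient of $n^{1/q}$ in \eqref{eq:M} tends to $1/2$, whereas for $p=2$ it is $1/\sqrt2$. The proof explains this jump. For $p<2$, large steps are needed to build up $\E|S_j|^p$ and small steps to move the paths, while for $p=2$ the same steps do both. We have not determined $M_{p,n}$ for $p<2$ and a given $n\ge2$.

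\section{Extensions and applications}\label{ext}

\subsection{Tails of the maximum under given moment bounds}\label{tail}

Take any finite or infinite sequence of positive numbers $a_1,a_2,\dots$, and consider the condition
\begin{equation}\label{eq:a}
\E\|X_j\|^p\le a_j^p\quad\text{for all }j.
\end{equation}
Let $A_0:=0$ and $A_j:=a_1^p+\dots+a_j^p$. For martingales, \eqref{eq:vBE} and Doob's weak-type inequality give $\P(S_n^*\ge x)\le2A_n/x^p$. The next theorem identifies the quantity that takes the place of $A_n$ for v-martingales, with no regularity assumed of the $a_j$'s.

\begin{theorem}\label{th:tail}
Take any $p\in(1,2]$ and any positive $a_1,\dots,a_n$ and $x$, and let
\begin{equation*}
B:=\sum_{j=1}^na_jA_j^{1/q}.
\end{equation*}
Then
\begin{equation*}
\frac1{240}\min\Big(1,\frac B{x^p}\Big)\le\sup\P(S_n^*\ge x)\le\min\Big(1,\frac{4B}{x^p}\Big),
\end{equation*}
where the supremum is over all v-martingales $(S_j)_{j=1}^n$ in $H$ satisfying \eqref{eq:a}.
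\end{theorem}

In particular, a real-valued v-martingale with $\E X_j^2\le1$ for all $j$ can reach a level of order $n^{3/4}$ by time $n$ with probability bounded away from $0$, even though $\E S_j^2\le n$ for all $j\le n$.

For integers $r$, let
\begin{equation*}
J_r:=\{j\colon2^r\le A_j<2^{r+1}\}.
\end{equation*}
If $J_r\ne\emptyset$, let $\omega_{r,i}$ be the length of $[A_{i-1},A_i]\cap[2^{r-1},2^r]$ divided by $2^{r-1}$. Then
\begin{equation}\label{eq:omega}
\omega_{r,i}=0\ \text{ for }i>\min J_r,\qquad\sum_i\omega_{r,i}=1,\qquad\sum_r2^r\omega_{r,i}\le2a_i^p.
\end{equation}
The building block for the lower bounds is a travelling bump, as in the textbook example of convergence in probability without almost sure convergence.

\begin{lemma}\label{lem:bump}
Let $J=\intr m{m'}$ be a nonempty finite subset of $J_r$. Take any real $W\ge\sum_{j\in J}a_j^p$, and let $G:=W^{1/q}\sum_{j\in J}a_j$. Then there is a real-valued v-martingale, constant from time $m'$ on, such that $\P(S_{m'}^*\ge1)\ge1/4$ and
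\begin{equation}\label{eq:bump}
\E|X_j|^p\le\frac{12}G\big(W\omega_{r,j}+a_j^p\ii{j\in J}\big)\quad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
For $j\in J$, let $\vp_j:=a_j/W^{1/p}$ and $t_j:=\vp_{m+1}+\dots+\vp_j$, with $t_m=0$. Then $\vp_j\le1$ and $\sum_{j\in J}\vp_j^2\le\sum_{j\in J}\vp_j^p\le1$. Also,
\begin{equation*}
L:=2\pi+t_{m'}\ge\vp_m+t_{m'}=G/W.
\end{equation*}
Let $\Lambda(s):=(1+\cos s)\ii{|s|\le\pi}$. Both $\Lambda$ and $\Lambda'$ are $1$-Lipschitz. Let $U$ be uniformly distributed on the interval $[-\pi-t_{m'},\pi]$, whose length is $L$, and put
\begin{equation*}
R_j:=\Lambda(U+t_j)\quad\text{for }j\in J.
\end{equation*}
With probability at least $1/2$ we have $U\in[-\frac\pi2-t_{m'},\frac\pi2]$. In that case, because $\vp_j\le1$, some $U+t_j$ lies in $[-\frac\pi2,\frac\pi2]$, and so $\max_{j\in J}R_j\ge1$. Note also that, by convexity in $p$,
\begin{equation}\label{eq:Rm}
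\E R_m^p=\frac1L\int\Lambda^p\le\frac1L\max\Big(\int\Lambda,\int\Lambda^2\Big)=\frac{3\pi}L\le\frac{12W}G.
\end{equation}

Take $j\in J$ with $j>m$, and define $Y_j$ and $\delta_j$ as in Lemma~\ref{lem:comp}. The r.v.\ $U_j:=U+t_{j-1}$ is uniformly distributed on an interval containing $[-\pi,\pi]$. Since $\Lambda$ is even and $\Lambda'$ is odd, $\E(\Lambda'(U_j)|R_{j-1})=0$. Hence
\begin{equation*}
\delta_j=\E\big(Y_j-\vp_j\Lambda'(U_j)\,\big|\,R_{j-1}\big).
\end{equation*}
Next, $|Y_j|\le\vp_j$ and $|Y_j-\vp_j\Lambda'(U_j)|\le\vp_j^2/2$. Both of these r.v.'s vanish outside the event $\{-\pi-1\le U_j\le\pi\}$, whose probability is at most $8/L$. So
\begin{equation*}
\E|Y_j|^p\le\frac8L\,\vp_j^p,\qquad\E|\delta_j|^p\le\frac8L\Big(\frac{\vp_j^2}2\Big)^p.
\end{equation*}
Apply Lemma~\ref{lem:comp} to $(R_j)_{j\in J}$ with $h_j=\vp_j^2/2$, so that $h\le1/2$. We get a v-martingale $(Z_j)_{j\in J}$ with $Z_m=R_m$ and $\P(\max_{j\in J}Z_j\ge1)\ge1/4$. By \eqref{eq:comp1},
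\begin{equation}\label{eq:dZ}
\E|Z_j-Z_{j-1}|^p\le\frac8L\Big(\vp_j^p+\frac{\vp_j^2}2\Big)\le\frac{12\vp_j^p}L\le\frac{12a_j^p}G.
\end{equation}

Finally, let a Rademacher r.v.\ $\sigma$ and a r.v.\ $I$ with $\P(I=i)=\omega_{r,i}$ be independent of each other and of $(Z_j)$. By \eqref{eq:omega}, $I\le m$. Put
\begin{equation*}
S_j:=\sigma Z_m\ii{I\le j}\ \text{ for }j\le m,\qquad S_j:=\sigma Z_{\min(j,m')}\ \text{ for }j>m.
\end{equation*}
For $j\le m$ and bounded Borel $f$, we have $\E X_jf(S_{j-1})=f(0)\E\sigma Z_m\ii{I=j}=0$. Thus $(S_j)$ is a v-martingale, and \eqref{eq:bump} follows from \eqref{eq:Rm} and \eqref{eq:dZ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
By \eqref{eq:vBE}, $\E\|S_j\|^p\le2A_j$. Also, $a_j^p\le a_jA_j^{1/q}$, so that $A_n\le B$. So \eqref{eq:basic} and H\"older's inequality give $\E(S_n^*)^p\le2B+2^{1/q}B\le4B$, which implies the upper bound.

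For the lower bound, apply Lemma~\ref{lem:bump} to each nonempty $J=J_r$ with $W=2^{r+1}$, and denote the corresponding $G$ by $G_r$. Then $\sum_rG_r\ge B$. Take the mixture of the resulting v-martingales with weights proportional to $G_r$. For this mixture, $\P(S_n^*\ge1)\ge1/4$ and, by \eqref{eq:bump} and \eqref{eq:omega},
\begin{equation*}
\E|X_j|^p\le\frac{12}B\Big(\sum_r2^{r+1}\omega_{r,j}+a_j^p\Big)\le\frac{60a_j^p}B.
\end{equation*}
It remains to multiply the mixture by $x$ and by the indicator of an independent event of probability $\min(1,B/(60x^p))$.
\end{proof}

\subsection{A necessary and sufficient condition for the strong law of large numbers}\label{slln}

Let now the sequence $(a_j)$ be infinite, and let $0<b_1\le b_2\le\cdots$ with $b_n\to\infty$. For martingales satisfying \eqref{eq:a}, the classical condition $\sum_ja_j^p/b_j^p<\infty$ implies that $S_n/b_n\to0$ almost surely (a.s.); cf.\ Chow \cite{chow}. Pairwise independence, the other dependence condition under which a von~Bahr--Esseen-type inequality is proved in \cite{P22}, also preserves the Marcinkiewicz--Zygmund rate $n^{1/p}$ for identically distributed zero-mean summands in $L^p(H)$ with $p<2$; see Neri \cite{neri} and the references there.

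For v-martingales, Theorem~\ref{th:tail} suggests the condition
\begin{equation}\label{eq:simple}
\sum_{j=1}^\infty\frac{a_jA_j^{1/q}}{b_j^p}<\infty.
\end{equation}
It turns out to be sufficient but not always necessary. The exact condition is obtained by grouping the terms according to the sizes of $A_j$ and $b_j$. For integers $r$ and $k$, let
\begin{equation*}
I_k:=\{j\colon2^k\le b_j<2^{k+1}\},\qquad B_{r,k}:=\sum_{j\in J_r\cap I_k}\frac{a_jA_j^{1/q}}{b_j^p}.
\end{equation*}
Each set $J_r\cap I_k$ is a finite, possibly empty, interval of integers.

\begin{theorem}\label{th:slln}
Take any $p\in(1,2]$, any positive $a_1,a_2,\dots$, and any nondecreasing positive $b_n\to\infty$. If
\begin{equation}\label{eq:crit}
\sum_r\Big(\sum_kB_{r,k}^p\Big)^{1/p}<\infty,
\end{equation}
then $S_n/b_n\to0$ a.s.\ for every v-martingale in $H$ satisfying \eqref{eq:a}. If \eqref{eq:crit} fails, then there is a real-valued zero-mean v-martingale satisfying \eqref{eq:a} such that $\limsup_n|S_n|/b_n>0$ a.s.
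\end{theorem}

\begin{proof}
Call an array $(\theta_{r,k})$ of nonnegative numbers \emph{admissible} if $\sup_r\sum_k\theta_{r,k}<\infty$. By H\"older's inequality and its converse, applied for each $r$, condition \eqref{eq:crit} holds if and only if
\begin{equation}\label{eq:dual}
\sum_{r,k}B_{r,k}\,\theta_{r,k}^{1/q}<\infty\quad\text{for every admissible array }(\theta_{r,k}).
\end{equation}
One admissible array is given by
\begin{equation*}
\alpha_{r,k}:=2^{-r}\sum_{j\in J_r\cap I_k}a_j^p,\qquad\text{for which }\sum_k\alpha_{r,k}\le2.
\end{equation*}

\emph{Sufficiency.} Fix $\vp>0$ and let $x_k:=\vp2^k$. The symbol $\lesssim$ will hide factors depending only on $p$ and $\vp$. For nonempty $I_k$, let $i_k:=\min I_k$. The function $f(y):=\min(1,(y/x_k-1)_+)$ satisfies
\begin{equation*}
\big(f(\|S_j\|)-f(\|S_{j-1}\|)\big)_+\le x_k^{-1}\|X_j\|\ii{\|S_j\|>x_k}.
\end{equation*}
Bounding $\max_{j\in I_k}f(\|S_j\|)$ as in \eqref{eq:var} and using H\"older's inequality, we get
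\begin{equation}\label{eq:block}
\P\Big(\max_{j\in I_k}\|S_j\|\ge2x_k\Big)\le\P(\|S_{i_k}\|>x_k)+\sum_{j\in I_k}\frac{a_j}{x_k}\P(\|S_j\|>x_k)^{1/q}.
\end{equation}
By the Borel--Cantelli lemma, it suffices to show that the right-hand side is summable in $k$. Indeed, then $\limsup_n\|S_n\|/b_n\le2\vp$ a.s.

Consider the first term. If $j\le i_k$, then $b_j<2^{k+1}$. If $j\in J_r\cap I_k$, then $a_j^p\le\alpha_{r,k}A_j$, and hence $a_j^p\le a_jA_j^{1/q}\alpha_{r,k}^{1/q}$. So, by \eqref{eq:vBE} and \eqref{eq:dual},
\begin{equation*}
\sum_k\P(\|S_{i_k}\|>x_k)\lesssim\sum_k\frac{A_{i_k}}{2^{kp}}\lesssim\sum_j\frac{a_j^p}{b_j^p}\le\sum_{r,k}B_{r,k}\,\alpha_{r,k}^{1/q}<\infty.
\end{equation*}

For the second term, let
\begin{equation*}
w_k(j):=x_k^{p-1}\E(2\|S_j\|-x_k)_+\ge x_k^p\P(\|S_j\|>x_k).
\end{equation*}
By the conditional Jensen inequality, $w_k(j)$ is nondecreasing in $j$. Summing a geometric series, we have $\sum_kw_k(j)\lesssim\E\|S_j\|^p\le2A_j$. So, by monotone convergence, the array $\theta_{r,k}:=2^{-r}\sup_{j\in J_r}w_k(j)$, with $\sup\emptyset:=0$, is admissible. For $j\in J_r\cap I_k$,
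\begin{equation*}
\frac{a_j}{x_k}\P(\|S_j\|>x_k)^{1/q}\le\frac{a_j}{x_k^p}\,w_k(j)^{1/q}\lesssim\frac{a_jA_j^{1/q}}{b_j^p}\,\theta_{r,k}^{1/q}.
\end{equation*}
Thus, by \eqref{eq:dual}, the second term in \eqref{eq:block} is summable as well.

\emph{Necessity.} Suppose that \eqref{eq:dual} fails for an array $(\theta_{r,k})$. We may assume that $\sum_k\theta_{r,k}\le1$ for all $r$. Let $\nu=(r,k)$ run over the pairs with $J_r\cap I_k\ne\emptyset$, in some fixed order, and let $n_\nu:=\max(J_r\cap I_k)$. These numbers are distinct. Apply Lemma~\ref{lem:bump} with $J=J_r\cap I_k$ and $W=2^r(\theta_\nu+\alpha_\nu)$. The corresponding $G=G_\nu$ satisfies
\begin{equation}\label{eq:Gnu}
2^{-kp}G_\nu\ge\tfrac12B_\nu\,\theta_\nu^{1/q}.
\end{equation}
Multiply the v-martingale so obtained by $2^k$ and by the indicator of an independent event of probability
\begin{equation*}
P_\nu:=\min\big(1,2^{-kp}G_\nu/200\big).
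\end{equation*}
Call the result $(S_j^\nu)$, with differences $X_j^\nu$. By \eqref{eq:Gnu}, $\sum_\nu P_\nu=\infty$. By \eqref{eq:bump} and \eqref{eq:omega},
\begin{equation*}
\sum_\nu\E|X_j^\nu|^p\le\frac{12}{200}\Big(3\sum_r2^r\omega_{r,j}+a_j^p\Big)\le\frac{a_j^p}2.
\end{equation*}

Take the sequences $(S_j^\nu)$ and Rademacher r.v.'s $\sigma_\nu$ all independent, and let
\begin{equation*}
X_j:=\sum_\nu\sigma_\nu X_j^\nu.
\end{equation*}
By \eqref{eq:vBE}, this series of independent zero-mean r.v.'s converges in $L^p$, hence also a.s., and $\E|X_j|^p\le a_j^p$. Conditioning on all the $\sigma_\nu$'s and all the $S_{j-1}^\nu$'s shows that $S_j=\sum_\nu\sigma_\nu S_j^\nu$ is a v-martingale.

The events $F_\nu:=\{\max_{j\le n_\nu}|S_j^\nu|\ge2^k\}$ are independent, and $\P(F_\nu)\ge P_\nu/4$. So a.s.\ infinitely many of them occur. Now condition on all the sequences $(S_j^\nu)$. If $|S_j^\nu|\ge2^k$, then $|S_j|\ge2^k$ for at least one of the two values of $\sigma_\nu$, whatever the other signs are. So, for each $\nu$ such that $F_\nu$ occurs, the inequalities
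\begin{equation*}
S_{n_\nu}^*\ge2^k>b_{n_\nu}/2
\end{equation*}
hold with conditional probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ they hold for infinitely many $\nu$.

Since $b_n$ is nondecreasing and unbounded, $S_n/b_n\to0$ implies $S_n^*/b_n\to0$. Therefore $\P(S_n/b_n\to0)\le1/2$. Each $(S_j^\nu)$ is eventually constant, so that the event $\{S_n/b_n\to0\}$ is not affected by removing finitely many $\nu$'s. By Kolmogorov's zero--one law, its probability is $0$.
\end{proof}

Condition \eqref{eq:simple} says that $\sum_{r,k}B_{r,k}<\infty$, and so it implies \eqref{eq:crit}. The two conditions are equivalent if the number of sets $I_k$ meeting $J_r$ is bounded in $r$. This is so for $a_j=j^\kappa$ and $b_j=j^\gamma$ with $\kappa\ge0$ and $\gamma>0$, because then $A_j$ is of the order $j^{\kappa p+1}$. In this case the terms in \eqref{eq:simple} are of the order $j^{(\kappa-\gamma)p+1/q}$. As $(1+1/q)/p=1-1/q^2$, we arrive at

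\begin{corollary}\label{cor:power}
Take any $p\in(1,2]$, $\kappa\ge0$ and $\gamma>0$. Then $S_n/n^\gamma\to0$ a.s.\ for all v-martingales in $H$ with $\E\|X_j\|^p=O(j^{\kappa p})$ if and only if
\begin{equation*}
\gamma>\kappa+1-1/q^2.
\end{equation*}
\end{corollary}

For martingales, the classical condition reads $\gamma>\kappa+1-1/q$. Thus, for differences with bounded second moments, the critical exponent moves from $1/2$ to $3/4$. Likewise, the bound $\E\|X_j\|^2=O(j^\beta)$ ensures that $S_n/n\to0$ a.s.\ for martingales whenever $\beta<1$, and for v-martingales only when $\beta<1/2$.

In general, \eqref{eq:crit} is strictly weaker than \eqref{eq:simple}. Let $a_j=j^{-\beta}$ with $\beta\in(1/p,1)$, and let $b_j^p=j^{1-\beta}\ln(j+1)$. Then the $A_j$'s are bounded, and the terms in \eqref{eq:simple} are of the order $1/(j\ln(j+1))$, so that \eqref{eq:simple} fails. However, only finitely many sets $J_r$ are nonempty and $B_{r,k}=O(1/k)$ as $k\to\infty$, so that \eqref{eq:crit} holds.

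\end{document}
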